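# Lower Bounds for Controllability Backbones in Dense Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllability backbone is a set of edges whose presence keeps the dimension $\gamma$ of strong structural controllability from falling when other edges are deleted. Known constructions preserve lower bounds on $\gamma$, and in experiments on random graphs they spend about one edge per dimension. We show that $\gamma$ itself cannot be preserved at this price. Consider the Erdős–Rényi graph $G(n,p)$ with $p\in(0,1)$ fixed and $m$ leaders chosen in advance. If $\log n\,(\log\log n)^2\le m\le n^{1/7}$, then with high probability $\gamma=(2-p+o(1))m$, yet every backbone has $\Omega(m^{3/2}\sqrt{\log n}/\log^4m)$ edges. If instead each follower is joined to exactly $\lceil pm\rceil$ random leaders, then in the same range the minimum backbone has $\gamma^{2+o(1)}$ edges with high probability. Finally, for $G(n,p)$ with $m=\Theta(n)$ and $m\le n/2$, every backbone has $\Omega(n\log n)$ edges with high probability.

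## I. Introduction

A multiagent network can lose links through faults or attacks, and only some of its links can be protected. Ahmad, Abbas and Shabbir [1] asked which links should be protected to retain controllability. They call an edge set a *controllability backbone* if every subnetwork containing it has a dimension of strong structural controllability (SSC) at least the dimension $\gamma$ of the whole network.

When the $m$ leaders form a zero forcing set, the network is fully controllable [2], and [1] finds a minimum backbone with $\gamma-m$ edges. Otherwise, [1] preserves a lower bound on $\gamma$. The zero forcing bound $\zeta$ costs exactly $\zeta-m$ edges. In experiments on Erdős–Rényi graphs, the distance bound $\delta$ of [3] costs little more than $\delta-m$ edges.

This paper asks whether a better algorithm could preserve $\gamma$ itself on such graphs with a bounded number of edges per dimension. We show that no such backbone exists in the ranges below. Each statement holds with high probability for a fixed edge probability $p\in(0,1)$.

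1. For $G(n,p)$ with $\log^3n\le m\le n/2$, every backbone has $\Omega((\gamma-m)\log m)$ edges, and $\gamma-m=\Omega(m)$. The best choice of $m$ edges guarantees only $\Theta(m/\log m)$ dimensions beyond the leaders (Section III).

2. For $G(n,p)$ with $\log n\,(\log\log n)^2\le m\le n^{1/7}$, we have $\gamma=(2-p+o(1))m$, and every backbone has $\Omega(m^{3/2}\sqrt{\log n}/\log^4m)$ edges (Theorem VI.2).

3. In the same range, if every follower has exactly $\lceil pm\rceil$ random leader neighbors, we determine $\gamma$ exactly. The minimum backbone has between $\Omega(m^2/\log^4m)$ and $O(m^2\log m)$ edges (Theorem VI.1).

Earlier work compares the two lower bounds on $\gamma$ [4] and studies edge perturbations that retain full SSC [5]. We know of no earlier superlinear lower bound on backbone size in random networks. The closest results on random matrices treat two extremes. If all edge entries must be nonzero, the minimum rank of $G(n,p)$ is linear [6]. If only the diagonal must be nonzero, it has order $n/\log n$ [7], [8]. For backbones, the entries that must be nonzero are chosen after the graph is seen, so a lower bound must defeat every choice.

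Several of our tools are borrowed. Section III combines the zero-pattern counting of [6], [9] with the classical clique cover bound and the theorem of [8]. Vectors in general position give a standard scheme in index coding [10], and generic vectors with disjoint local relations appear in locally repairable codes [11]. Lemma IV.3 uses the duality of stresses and motions in rigidity theory, and its proof grows a rigid core, in the spirit of [12]. Section V adapts the counting of sparse bases from [7], [8].

Section II formulates the problem, and Section III proves the first result. Section IV constructs poorly controllable subnetworks around any small edge set. Section V gives an algorithm for choosing protected edges. Section VI combines the two and compares the outcome with [1]. Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Notations and System

Let $G=(V,E)$ be an undirected graph on $n$ vertices with a leader set $L$ of size $m$. The followers form $F=V\setminus L$, and $N=n-m$. The dynamics are
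$$\dot x=Mx+Hu.$$
The columns of $H$ are the unit vectors of the leaders. The matrix $M$ belongs to $\mathcal M(G)$, the set of real symmetric matrices whose off-diagonal entries are nonzero exactly on $E$. With $\mathcal C(M,H)=[H\ \ MH\ \cdots\ M^{n-1}H]$, the *dimension of SSC* is
$$\gamma=\gamma(G,L)=\min_{M\in\mathcal M(G)}\operatorname{rank}\mathcal C(M,H).$$

Throughout, $p\in(0,1)$ is fixed, $q=1-p$, and $L$ is chosen before the random graph is drawn. Logarithms are natural. The positive constants $c,C$, and all implied constants, depend only on $p$ and may change from line to line. We write w.h.p. for probability tending to one as $n\to\infty$.

### B. Backbone Size Problem

**Definition** (*Guarantee*). For a set $B\subseteq E$ of *protected* edges, let
$$g(B)=\min\{\gamma((V,\hat E),L): B\subseteq\hat E\subseteq E\},\qquad g_k=\max_{|B|\le k}g(B).$$

Call a symmetric matrix *$B$-feasible* if it is zero on the non-edges of $G$ and nonzero on $B$. Then $g(B)$ is the least rank of $\mathcal C(M,H)$ over all $B$-feasible $M$. The set $B$ is a backbone exactly when $g(B)=\gamma$. Let $\beta$ be the minimum size of a backbone.

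> **Problem 1.** Determine how $\beta$ grows with $\gamma$ in a random network.

### C. Two Basic Tools

**Lemma II.1.** *Let $M$ be symmetric, with blocks $A=M[L,F]$ and $S=M[F,F]$. Then*
$$m+\operatorname{rank}A\le\operatorname{rank}\mathcal C(M,H)\le m+\operatorname{rank}M.$$
*The first inequality is an equality if $AS=0$.*

*Proof.* The controllable subspace is the smallest $M$-invariant subspace containing $\mathbb R^L$. It lies in $\mathbb R^L+\operatorname{col}M$. It contains $\mathbb R^L\oplus\operatorname{col}A^\top$, which is invariant when $SA^\top=0$. ∎

The *zero pattern* of a list of polynomials at a point records which of them vanish there.

**Theorem II.2** [9]. *A list of $t$ real polynomials of degree at most $d$ in $k$ variables has at most $\binom{td+k}{k}\le(td+1)^k$ zero patterns.*

## III. Clique Covers for Backbone Lower Bounds

A clique can cover many protected edges with a matrix of rank one. This forces a logarithmic cost per dimension. The following result shows that the argument is sharp for a budget of $m$ edges.

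**Theorem III.1** [8, Thm. 1.2]. *Fix $p'\in(0,1)$. With probability tending to one as $k\to\infty$, every real matrix with nonzero diagonal that vanishes on the non-edges of $G(k,p')$ has rank at least $k\log(1/p')/(80\log k)$. The matrix need not be symmetric.*

**Theorem III.2.** *Let $G=G(n,p)$ and $\log^3n\le m\le n/2$. W.h.p.,*

*(a) $\gamma\ge m+cm$;*

*(b) $g_k\le m+Ck/\log m$ for every $k\ge m$;*

*(c) $g_m\ge m+cm/\log m$.*

*Consequently, $\beta\ge c(\gamma-m)\log m=\Omega(m\log m)$.*

*Proof.* (a) Consider the $m\times m$ adjacency pattern between $L$ and $m$ fixed followers. A matrix of rank at most $\eta m$ is a product of two matrices with at most $2\eta m^2$ entries in total. By Theorem II.2, such matrices have at most $(2e/\eta)^{2\eta m^2}$ zero patterns. Each pattern occurs with probability at most $\max(p,q)^{m^2}$. For a small constant $\eta$, w.h.p. none occurs, and Lemma II.1 gives (a).

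(b) Call two disjoint vertex pairs *compatible* if all four pairs between them are edges. For a fixed family of $t$ disjoint pairs, the compatibility events are independent and have probability $p^4$. There are at most $n^{2t}$ such families. By the Chernoff bound, w.h.p. every family with $t\ge C\log n$ has a member compatible with at least $p^4t/4$ others.

Start with any matching of $\mu=\lceil\sqrt m\rceil$ edges. Repeatedly select such a member and keep only the members compatible with it. Since $\log n\le m^{1/3}$, we select at least $c\log m$ edges, and their endpoints form a clique.

Now let $|B|\le k$. While the uncovered edges of $B$ contain a matching of size $\mu$, cover $c\log m$ of them by a clique. The edges left at the end have a vertex cover of size less than $2\mu$, so their adjacency matrix has rank at most $4\mu$. Add to this matrix the all-ones matrix of each chosen clique. The sum is $B$-feasible and has rank at most $Ck/\log m+4\mu$. Lemma II.1 gives (b).

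(c) Pair the leaders $\ell_i$ with distinct fixed followers $f_i$, and let $B$ consist of those pairs that are edges. W.h.p. $|B|\ge pm/2$. Join two indices $i,j$ of $B$ if $\ell_if_j$ or $\ell_jf_i$ is an edge. Conditional on $B$, this graph is $G(|B|,1-q^2)$. For any $B$-feasible $M$, apply Theorem III.1 to the submatrix $(M_{\ell_if_j})$, and then apply Lemma II.1.

Finally, (b) gives $\gamma-m\le C\max(\beta,m)/\log m$. By (a), the maximum equals $\beta$ for large $n$. ∎

## IV. Local Dependencies for Backbone Lower Bounds

When followers greatly outnumber leaders, the cost per dimension is polynomial. In Sections IV and V we assume
$$\log n\,(\log\log n)^2\le m\le n^{1/7}.\tag{1}$$
Put $\varepsilon=\sqrt{(\log n)/m}$. By (1), $\varepsilon\log m=O(1)$.

### A. Networks with Prescribed Leader Degrees

For a follower $v$, let $Z_v$ be the set of leaders that are *not* adjacent to $v$.

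**Definition** (*The model $G_{\mathbf z}$*). Fix integers $\mathbf z=(z_v)_{v\in F}$ with $|z_v-qm|\le\varepsilon m$. Each $Z_v$ is a uniformly random $z_v$-subset of $L$. Each pair of followers, and each pair of leaders, is an edge with probability $p$. All choices are independent. We write $z^*=\max_vz_v$.

All our estimates are uniform in $\mathbf z$. By Hoeffding's inequality for sampling without replacement, w.h.p.
$$|Z_v\cap Z_w|\le(q+C\varepsilon)|Z_v|\qquad\text{for all }v\ne w.\tag{2}$$

We will take $A_{iv}=\langle u_i,a_v\rangle$ for vectors $u_i,a_v\in\mathbb R^r$, with $a_v$ orthogonal to all $u_i$, $i\in Z_v$. Leader vectors in general position permit $r=z^*+1$. To lower $r$, we plant short linear relations among them. Every follower with a protected edge to a leader must see many relations inside $Z_v$, and no relation may force a protected entry to vanish.

### B. Leader Blocks

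A *block family* $\mathcal P$ is a family of disjoint nonempty subsets of $L$, called *blocks*, that cover at most $pm/4$ leaders. For $Y\subseteq L$, let $\nu(Y)$ be the number of blocks contained in $Y$, and let $\rho(Y)=|Y|-\nu(Y)$.

**Definition** (*Admissible pair*). The pair $(\mathcal P,s)$ is *admissible* in either of two cases:

- $s=0$ and $\mathcal P=\emptyset$;
- $s$ is a positive integer and, for each $v\in F$, a uniformly random $z_v$-subset $Z$ of $L$ satisfies $\nu(Z)\ge s+1$ with probability at least $1/2$.

Admissibility depends on $\mathbf z$ but not on the graph that is drawn.

**Lemma IV.1.** *Suppose (2) holds. Let $s$ be an integer with $\log m\le s\le cm/\log^2m$, and let $B\subseteq E$ satisfy $|B|\le cm^2/(s\log^3m)$. Then there is an admissible pair $(\mathcal P,s)$ such that for every $(j,t)\in B$ with $j\in L$ and $t\in F$,*

*(i) $\nu(Z_t)\ge s+1$;*

*(ii) no block $P$ satisfies $j\in P\subseteq Z_t\cup\{j\}$.*

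*Proof.* Put
$$b_0=\frac{\log m}{\log(1/q)},\qquad \kappa=\left\lfloor\frac{pq\,m}{8b_0^2}\right\rfloor.$$
Let $\Lambda$ be a large constant, and let $b$ be the largest integer with $\kappa q^b\ge\Lambda s$. We choose $\Lambda$ first and then the constant $c$ in the statement. For small $c$,
$$2\le b\le b_0,\qquad q^b=O(\Lambda s\log^2m/m).$$
Since $\varepsilon b=O(1)$, we have $(q\pm C\varepsilon)^b=\Theta(q^b)$, with constants independent of $\Lambda$.

Draw $\kappa$ independent uniform tuples from $L^b$, one after another. Reject a tuple in either of these cases:

- one of its entries repeats an earlier entry of this or a previous tuple;
- for some protected edge $(j,t)\in L\times F$, one entry is $j$ and all other entries lie in $Z_t$.

The remaining tuples form a block family $\mathcal P$, since $\kappa b\le pm/4$. It satisfies (ii).

Let $Y$ be $L$ or one of the sets $Z_v$. Condition on the previous tuples and on the new tuple lying in $Y^b$. Since $|Y|\ge qm/2$, the first kind of rejection has probability at most $\kappa b^2/|Y|\le1/4$.

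An edge $(j,t)$ can cause the second kind only if $j\in Y$, and then $Y\ne Z_t$. By (2), or by $z_t\le(q+\varepsilon)m$ when $Y=L$, the second kind has probability at most
$$|B|\,\frac b{|Y|}\,(q+C\varepsilon)^{b-1}=O\!\left(\frac{\Lambda|B|s\log^3m}{m^2}\right)\le\frac14 .$$
Thus, whatever the past, each tuple becomes a block inside $Y$ with probability at least $\frac12(|Y|/m)^b$.

It follows that $\nu(Z_t)$ dominates a binomial variable of mean $\Omega(\Lambda s)$. Since $s\ge\log m$, a large $\Lambda$ makes (i) fail for a given $t$ with probability at most $m^{-3}$. At most $m^2$ followers are involved. Taking $Y=L$ shows that $|\mathcal P|\ge\kappa/4$ with probability $1-o(1)$. Fix an outcome satisfying both (i) and this bound.

It remains to check admissibility. For a uniform $z_v$-subset $Z$,
$$\mathbb E\,\nu(Z)\ge\frac\kappa4\left(\frac{z_v-b}m\right)^b=\Omega(\Lambda s).$$
The events $P\subseteq Z$ for disjoint blocks are pairwise negatively correlated, so the variance of $\nu(Z)$ is at most its mean. Chebyshev's inequality completes the proof. ∎

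### C. Edge Weights

Before the graph is drawn, we fix leader vectors for each admissible pair. Put $r=z^*+1-s$, so that $1\le r\le m$. Choose $u_i\in\mathbb R^r$, $i\in L$, generically subject to the *block relations*
$$\sum_{i\in P}u_i=0\qquad(P\in\mathcal P).$$
On a set containing no block, the vectors can be prescribed arbitrarily. Hence they are generically independent if the set has at most $r$ elements. Deleting one element from each block inside a set $Y$ gives the following property.

> **(G)** If $\rho(Y)\le r$, every linear relation among $(u_i)_{i\in Y}$ is a combination of the relations of blocks contained in $Y$.

Write $U(Y)=\operatorname{span}\{u_i:i\in Y\}$. We next choose follower vectors that are well spread in every neighborhood.

**Lemma IV.2.** *There is $h=\Theta(N/m^2)$ such that w.h.p., for every admissible pair, there are vectors $a_v\in U(Z_v)^\perp$, $v\in F$, with the following properties.*

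*(i) $\langle u_j,a_v\rangle\ne0$ whenever $u_j\notin U(Z_v)$.*

*(ii) For every $w\in F$ and every nonzero $y\in\mathbb R^r$, at least $h$ followers $v$ adjacent to $w$ satisfy $\langle y,a_v\rangle\neq0$.*

*Proof.* Fix an admissible pair. We first show that, for each fixed $y\ne0$ and each $v$,
$$\Pr[y\notin U(Z_v)]\ge c/m.\tag{3}$$

Call a $z_v$-set $Z$ *typical* if $s=0$ or $\nu(Z)\ge s+1$. Suppose $Z$ is typical and $y=\sum_{i\in Z}x_iu_i$. Since $y\neq0$, one of two cases occurs.

- Some $i\in Z$ lies in no block contained in $Z$ and has $x_i\ne0$. Put $D=\{i\}$.
- Some block $P\subseteq Z$ has an element $i$ with $x_i\ne x_{\min P}$. Put $D=\{i,\min P\}$.

Fix one such $D$ for each $Z$. At least $pm/2$ leaders lie outside $Z$ and outside all blocks. Form $Z'$ by replacing $D$ with any $|D|$ of them.

The set $Z\cup Z'$ contains the same blocks as $Z$, and $\rho(Z\cup Z')=\rho(Z)+|D|\le r$. Indeed, if $s\ge1$, then $\rho(Z)\le r-2$. If $s=0$, then $\rho(Z)\le r-1$ and $|D|=1$. By (G), all representations of $y$ on $Z\cup Z'$ share the value of $x_i$ in the first case, and of $x_i-x_{\min P}$ in the second. None of them vanishes on $D$, so $y\notin U(Z')$.

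For $d\in\{1,2\}$, each $Z$ with $|D|=d$ produces $\Omega(m^d)$ sets $Z'$. Each $Z'$ comes from at most $m^{d+1}$ such sets $Z$, because $i$ and $d$ determine $D$. Therefore the typical sets whose span contains $y$ number at most $Cm$ times the sets whose span does not. At least half of all sets are typical, which proves (3).

Now choose each $a_v$ independently as a standard Gaussian vector in $U(Z_v)^\perp$. Property (i) holds almost surely.

Fix $w$ and examine a group of other followers one at a time. Suppose the vectors of the neighbors of $w$ found so far span a proper subspace, and take $y\neq0$ orthogonal to it. By (3), the next follower is a neighbor of $w$ and enlarges the span with probability $\Omega(1/m)$. Since $r\le m$, Markov's inequality shows that the neighbors of $w$ in a group of $\lceil Cm^2\rceil$ followers span $\mathbb R^r$ with probability at least $1/2$.

Take $\Theta(N/m^2)$ disjoint groups. They are independent, so at least a quarter of them span, except with probability $\exp(-\Omega(N/m^2))$. For every $y\ne0$, each spanning group supplies a follower counted in (ii). There are at most $(m+1)^{m+1}$ admissible pairs and $N$ choices of $w$, so by (1) the union bound applies. ∎

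The next lemma weights the edges between followers so that they add nothing to the controllable subspace.

**Lemma IV.3.** *W.h.p., whenever $r\le m$ and vectors $a_v\in\mathbb R^r$ satisfy Lemma IV.2(ii), there is $S\in\mathcal M(G[F])$ with*
$$\sum_{v\in F}S_{wv}a_v=0\qquad\text{for all }w\in F.\tag{4}$$

*Proof.* By Theorem II.2, the $N\times N$ matrices of rank at most $2m$ have at most $(2N^2+1)^{4mN}$ zero patterns. A fixed set of more than $J$ follower pairs contains at most one edge with probability at most $N^2q^{J-1}$. Take $J=CmN\log N$ with $C$ large. Then w.h.p. every symmetric matrix of rank at most $2m$ that is nonzero on at most one edge of $G[F]$ is nonzero on at most $J$ pairs. Assume this event.

Let $\mathcal S$ be the space of symmetric matrices that vanish on the non-edges of $G[F]$ and satisfy (4). It suffices to show that no edge coordinate vanishes identically on $\mathcal S$, since a generic member then lies in $\mathcal M(G[F])$.

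Suppose the coordinate of an edge $e$ vanishes on $\mathcal S$. By linear duality, there are $y_w\in\mathbb R^r$ such that $S_e=\sum_{w,v}S_{wv}\langle y_w,a_v\rangle$ for every symmetric $S$ vanishing on the non-edges. Put
$$\Phi_{wv}=\langle y_w,a_v\rangle+\langle y_v,a_w\rangle .$$
Then $\Phi_e=1$, and $\Phi$ vanishes on the diagonal and on all other edges. Its rank is at most $2m$, so it has at most $2J$ nonzero entries.

Call a follower *heavy* if its row of $\Phi$ has more than $h/(4m)$ nonzero entries. There are at most $8mJ/h\le h/4$ heavy followers, because $m^6\log N=o(N)$ by (1).

Choose non-heavy followers $v_1,\dots,v_r$ greedily so that their vectors are independent and $\Phi_{v_iv_j}=0$ for all $i,j$. This is possible: at each step at least $h$ followers have vectors outside the current span, and at most $h/4+rh/(4m)\le h/2$ of them are excluded.

Define a linear map $R$ by $Ra_{v_i}=y_{v_i}$. The equations $\Phi_{v_iv_j}=0$ say that $R$ is skew-symmetric. Replacing every $y_v$ by $y_v-Ra_v$ therefore leaves $\Phi$ unchanged, and we may assume $y_{v_i}=0$ for all $i$.

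All but at most $h/4$ followers $v$ satisfy $\Phi_{vv_i}=0$ for every $i$. For these, $y_v$ is orthogonal to a basis, so $y_v=0$. Hence, for any $w$, we have $\langle y_w,a_v\rangle=\Phi_{wv}=0$ for all but at most $h/4+1<h$ neighbors $v\in F$. Lemma IV.2(ii) gives $y_w=0$. Thus $\Phi=0$, contradicting $\Phi_e=1$. ∎

**Theorem IV.4.** *Under (1), w.h.p. the network $G_{\mathbf z}$ has both of the following properties.*

*(a) $\gamma\le m+z^*+1$.*

*(b) For every integer $s$ with $\log m\le s\le cm/\log^2m$, every $B\subseteq E$ with $|B|\le cm^2/(s\log^3m)$ satisfies*
$$g(B)\le m+z^*+1-s.$$

*Proof.* For (a), take $B=E$ and the admissible pair $(\emptyset,0)$. For (b), take the pair supplied by Lemma IV.1. In both cases, each protected edge $(j,t)\in L\times F$ has $\rho(Z_t\cup\{j\})\le r$, and no block inside $Z_t\cup\{j\}$ contains $j$. By (G), $u_j\notin U(Z_t)$.

Take $a_v$ from Lemma IV.2 and $S$ from Lemma IV.3. Put $A_{iv}=\langle u_i,a_v\rangle$, and use the adjacency matrix on $L$. These blocks form a $B$-feasible matrix with $\operatorname{rank}A\le r$ and $AS=0$. Lemma II.1 gives $g(B)\le m+r$. ∎

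## V. Random Star Forests for Controllability Backbones

We now show that slightly more than $m^2$ protected edges rule out all dependencies on some set $Z_t$. Put $k_0=\lceil41m^2\log m\rceil$, and let $z^\circ$ be the $k_0$-th largest of the numbers $z_v$.

**Algorithm 1** (*Random star forest*)

1. Let $T$ consist of the $k_0$ followers with the largest $z_v$, breaking ties by index.
2. For each $t\in T$, choose a leader neighbor $j_t$ uniformly and independently.
3. Return $B=\{(j_t,t):t\in T\}$.

**Theorem V.1.** *Under (1), the output of Algorithm 1 on $G_{\mathbf z}$ satisfies $g(B)\ge m+z^\circ+1$ w.h.p.*

*Proof.* Put $Y_t=Z_t\cup\{j_t\}$ and condition on all the sets $Y_t$. The elements $j_t$ are then independent, and each is uniform in $Y_t$.

For a subspace $K\subseteq\mathbb R^L$, let $Q_t(K)$ be the union of the supports of those vectors of $K$ that are supported in $Y_t$. Call $K$ *avoiding* if $j_t\notin Q_t(K)$ for every $t\in T$. We claim that w.h.p. every avoiding subspace having a basis with $\sigma$ nonzero entries in total satisfies
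$$\sum_{t\in T}|Q_t(K)|\le10\,\sigma m\log m.\tag{5}$$

The case $\sigma=0$ is trivial. Otherwise, write the basis as rows of an $m\times m$ matrix $X$, padded with zero rows. There are at most $m^{2\sigma}$ choices for the nonzero positions. An element $i\in Y_t$ belongs to $Q_t(K)$ exactly when column $i$ of $X$ is outside the span of the columns indexed by $L\setminus Y_t$. So the tuple $(Q_t(K))_{t\in T}$ is determined by the ranks of at most $k_0(m+1)$ fixed submatrices of $X$.

Each rank is determined by the zero pattern of at most $m$ polynomials of degree at most $2m$, namely the sums of squares of the minors of each order. Since $k_0\le m^3$ for large $n$, Theorem II.2 bounds the number of tuples by
$$m^{2\sigma}\bigl(2m^2(m+1)k_0+1\bigr)^\sigma\le m^{9\sigma}.$$
A fixed tuple violating (5) avoids every $j_t$ with probability at most $\exp(-\sum_t|Q_t|/m)\le m^{-10\sigma}$. Summing over $\sigma\ge1$ proves the claim.

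Now let $M$ be $B$-feasible, let $A=M[L,F]$, and let $K=\{x:x^\top A=0\}$. If $x\in K$ is supported in $Y_t$, then $0=(x^\top A)_t=x_{j_t}A_{j_tt}$, so $x_{j_t}=0$. Hence $K$ and all its subspaces are avoiding.

For $0\le i\le\lceil\log_2m\rceil$, let $K_i$ be the span of the vectors of $K$ with at most $2^i$ nonzero entries. Put $K_{-1}=0$ and $d_i=\dim K_i-\dim K_{i-1}$. Extending bases successively gives a basis of $K_i$ with at most
$$\sigma_i=\sum_{i'\le i}d_{i'}2^{i'}$$
nonzero entries.

If $2^{i-1}<|Q_t(K)|\le2^i$, then $Q_t(K)=Q_t(K_i)$. By (5), at most $20(\sigma_i/2^i)m\log m$ indices $t$ have this property. Moreover, $\sum_i\sigma_i/2^i\le2\sum_id_i\le2m$. Thus at most $40m^2\log m<k_0$ indices have $Q_t(K)\neq\emptyset$.

For any remaining $t$, the rows of $A$ indexed by $Y_t$ are independent. Therefore $\operatorname{rank}A\ge z^\circ+1$, and Lemma II.1 completes the proof. ∎

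## VI. Backbone Size and Comparison

### A. Equal Leader Degrees

When all $z_v$ are equal, the results of Sections IV and V match up to logarithmic factors.

**Theorem VI.1.** *Assume (1). Join each follower to $\lceil pm\rceil$ uniformly random leaders, and join every pair within $F$ or within $L$ with probability $p$, all independently. W.h.p.,*
$$\gamma=2m-\lceil pm\rceil+1\qquad\text{and}\qquad\frac{c\,m^2}{\log^4m}\le\beta\le\lceil41m^2\log m\rceil .$$

*Proof.* Here $z^*=z^\circ=m-\lceil pm\rceil$. Theorems IV.4(a) and V.1 give the value of $\gamma$ and show that Algorithm 1 returns a backbone. Theorem IV.4(b) with $s=\lceil\log m\rceil$ gives the lower bound. ∎

### B. Erdős–Rényi Networks

**Theorem VI.2.** *Let $G=G(n,p)$ and assume (1). There is an integer $s_0=\Theta(\sqrt{m/\log n}\,\log m)$ such that the following hold w.h.p.*

*(a) $\gamma=(2-p)m+\Theta(\sqrt{m\log n})$, and the output of Algorithm 1 has $g(B)\ge\gamma-s_0$.*

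*(b) For every integer $s$ with $s_0\le s\le cm/\log^2m$, every $B$ with $g(B)\ge\gamma-s$ has at least $cm^2/(s\log^3m)$ edges.*

*In particular,*
$$\beta\ge\frac{c\,m^{3/2}\sqrt{\log n}}{\log^4m}.$$

*Proof.* The numbers $z_v=|Z_v|$ are independent copies of $X\sim\mathrm{Bin}(m,q)$. By Hoeffding's inequality, w.h.p. they all lie within $\varepsilon m$ of $qm$. Conditional on these numbers, $G$ has the distribution of $G_{\mathbf z}$. It remains to bound $z^*-z^\circ$.

Let $\tau$ be the largest integer with $N\Pr[X\ge\tau]\ge2k_0$. The Chernoff bound gives $z^\circ\ge\tau$ w.h.p. We use the standard estimate
$$\Pr[X=i]\ge\frac1{m+1}\exp\!\left(-\frac{(i-qm)^2}{pqm}\right).$$
For $i=\lceil qm+c_1\varepsilon m\rceil$ and a small constant $c_1$, the right side is at least $n^{-1/4}/(m+1)$. By (1), this exceeds $2k_0/N$. Hence $\tau\ge qm+c_1\varepsilon m$.

For $\tau\le i\le m$, it follows that
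$$\frac{\Pr[X=i+1]}{\Pr[X=i]}=\frac{(m-i)q}{(i+1)p}\le1-c_1\varepsilon.$$
Put $s_0=\lceil3\log m/(c_1\varepsilon)\rceil$. By the maximality of $\tau$,
$$N\Pr[X>\tau+s_0]\le(1-c_1\varepsilon)^{s_0}N\Pr[X>\tau]\le2k_0/m^3=o(1).$$
So $z^*\le\tau+s_0\le z^\circ+s_0$ w.h.p. Theorems IV.4(a) and V.1 now give, for the output $B$ of Algorithm 1,
$$m+z^*+1-s_0\le m+z^\circ+1\le g(B)\le\gamma\le m+z^*+1.$$
Since $qm+c_1\varepsilon m\le z^\circ\le z^*\le qm+\varepsilon m$, this proves (a).

For (b), apply Theorem IV.4(b) with $3s$ in place of $s$. Every set of at most $cm^2/(s\log^3m)$ edges has guarantee at most $\gamma+s_0-3s<\gamma-s$. Taking $s=s_0$ gives the bound on $\beta$. ∎

When $m=(\log n)^{1+o(1)}$ within the range (1), we have $s_0=m^{o(1)}$. Parts (a) and (b) then show that $m^{2+o(1)}$ edges are necessary and sufficient to guarantee $\gamma-s_0$.

### C. Comparison with the Zero Forcing and Distance Backbones

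The backbones of [1] stay small on these graphs because the bounds they preserve are far below $\gamma$.

Recall that $\zeta$ counts the vertices eventually colored when the leaders start colored and any colored vertex with exactly one uncolored neighbor colors it. The bound $\delta$ is the maximum length of a sequence $v_1,v_2,\dots$ for which there are leaders $\ell_1,\ell_2,\dots$ with $d(\ell_i,v_i)<d(\ell_i,v_j)$ whenever $i<j$.

**Proposition VI.3.** *For $G(n,p)$ with $1\le m\le n/2$, w.h.p. $\zeta=m$ and $\delta\le m+C\log n$.*

*Proof.* W.h.p. every leader has at least two follower neighbors, so $\zeta=m$. Also, w.h.p. the diameter is two, and any two disjoint sets of at least $C\log n$ vertices are joined by an edge.

In a sequence defining $\delta$, the vertices $v_i$ are distinct. At most $m$ terms have $d(\ell_i,v_i)=0$, and only the last can have $d(\ell_i,v_i)=2$. The terms at distance one have distinct leaders. Among these terms, the leaders in the first half are at distance two from the vertices in the second half. There are therefore $O(\log n)$ such terms. ∎

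The table summarizes the results. All entries hold w.h.p. for fixed $p$.

| Network and leaders | $\gamma-m$ | Minimum backbone size |
|---|---|---|
| $G(n,p)$, $m=\Theta(n)$, $m\le n/2$ | $\Theta(n)$ | $\Omega(n\log n)$ |
| $G(n,p)$, range (1) | $(1-p+o(1))m$ | $\Omega(m^{3/2}\sqrt{\log n}/\log^4m)$ |
| Equal leader degrees, range (1) | $m-\lceil pm\rceil+1$ | $m^{2+o(1)}$ |

## VII. Conclusion

One protected edge per dimension suffices when a network is fully controllable. We showed that this fails for typical dense networks in the stated ranges of $m$. The cost per dimension is at least logarithmic when $\log^3n\le m\le n/2$, and polynomial in the range (1). For equal leader degrees, the minimum backbone is quadratic in $\gamma$ up to logarithmic factors, and a random star forest attains this order.

We have not proved a matching upper bound for exact backbones in $G(n,p)$, so the sharpness of the exponent $3/2$ and of the bound $n\log n$ remains open. The restriction $m\le n^{1/7}$ comes from Lemma IV.3 and has not been optimized. The case $p\to0$ is also open.
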